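# Parameter-integral factorisations: Polynomials are exactly optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

All normalising constants of a squared family with $n$ parameters can be computed from $n(n+1)/2$ parameter-independent integrals. We determine how far this property extends to other $g$-families, even when the normalising constant is only required up to a factor $D$ and the integrals may be post-processed arbitrarily. For every $n\ge3$, every continuous $g$ and every $D$, the least number of integrals is exactly $\binom{n-1+k}{k}$, where $k$ is the least degree of a polynomial between $g$ and $Dg$ on the permitted range of the linear predictor. Thus no integral can be removed from the squared family kernel, however large $D$ is. For exponential families and positively homogeneous families of non-even order, no finite number suffices. The threshold $n\ge3$ is sharp: when $n=2$, three integrals of fractal features serve every positively homogeneous family up to a constant factor. Finally, for bounded features and a well-conditioned kernel, we show that non-even orders need $\exp(\Theta(\sqrt n))$ integrals.

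## 1 Introduction

### 1.1 Normalising constants and precomputed integrals

Fitting a density by maximum likelihood requires its normalising constant at every parameter that the optimiser visits. For a *$g$-family*,
$$p(x\mid\theta)=\frac{g(\theta^\top\psi(x))}{z(\theta)},\qquad z(\theta)=\int g(\theta^\top\psi(x))\,\mu(dx),\qquad\theta\in\mathbb R^n,$$
this usually means a new integral at every step.

**Squared families.** When $g(a)=a^2$, we have $z(\theta)=\theta^\top K\theta$, where $K=\int\psi\psi^\top d\mu$ is computed once. Tsuchida, Liu, Ong and Sejdinovic (2025) isolate this advantage as their Desideratum 2, the *parameter-integral factorisation*
$$z(\theta)=\Big\langle f_1(\theta),\int f_2(\psi(x))\,\mu(dx)\Big\rangle_{\mathbb R^M}.\tag{1}$$
Here $f_1$ does not depend on $\mu$ or $\psi$, and $M$ is polynomial in the dimensions. They establish (1) for even-order monomials $g$. They leave it undecided for the other families that meet their geometric desideratum, namely exponential families and the remaining positively homogeneous families.

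**Approximate factorisations.** An exact identity such as (1) can be differentiated, and this forces $g$ to be a polynomial. But exactness is more than a statistician needs, since an error of a factor $D$ in $z$ moves the log likelihood per datapoint by at most $\log D$. Once errors are allowed, differentiation is unavailable, and $f_2$ may use discontinuous, multiscale or hashed features. We ask whether this freedom admits new families, or shortens the known factorisations.

| Family | Least number of integrals, $n\ge3$, any fixed $D>1$ | $n=2$, large $D$ |
|---|---|---|
| Squared | $n(n+1)/2$ | $3$ |
| Monomial of even order $k$ | $\binom{n-1+k}{k}$ | $3$ |
| Positively homogeneous, $k>2$ not even | $\infty$ | $3$ |
| Exponential | $\infty$ | not treated |
| Exponential, predictor in $(-B,B)$ | $\binom{n-1+k}{k}$ with $k=\Theta(B)$ | not treated |

*Table 1: Number of integrals needed to determine every normalising constant up to a factor $D$.*

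### 1.2 Contributions

In §3, we answer both questions for $n\ge3$. One obvious scheme replaces $g$ by a polynomial and stores moments. We prove that no other scheme with the same accuracy saves even one integral. The main step is a rigidity theorem for low-rank matrices: if all matrices $[g(\theta_i^\top\psi_j)]$ have entrywise approximations of rank $M$, then a single polynomial in $\theta^\top\psi$ provides such approximations, with no loss in rank or in error.

In §4, we construct an example showing that this rigidity fails when $n=2$.

In §5, we restrict to bounded features with $K\succeq\delta^2I$. For non-even orders, we determine the logarithm of the least number of integrals up to constants, jointly in $n$ and $\delta$. The number is superpolynomial in $n$ even in the best-conditioned case.

Proofs are collected in the Appendix.

**Related works.** The closest results characterise entrywise functions that preserve low rank, or bound the size of $\ell_k$ sketches. We know of no earlier exact formula for the approximate rank, or of an earlier separation of even from non-even orders at every constant distortion. §3.4 gives the comparison and the origins of our methods.

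## 2 Background

**Notation.** As in Tsuchida et al. (2025), the last feature is a bias, so features take values in $\mathbb Y=\{\psi\in\mathbb R^n\mid\psi_n=1\}$. The normalising constant depends only on the image of the base measure under the feature map. We therefore regard $\mu$ as a measure on $\mathbb Y$ and write
$$z_\mu(\theta)=\int g(\theta^\top\psi)\,\mu(d\psi),\qquad K_\mu=\int\psi\psi^\top\mu(d\psi).$$
A function of two arguments has *rank at most $M$* if it equals $\langle u(\theta),v(\psi)\rangle$ for some $\mathbb R^M$-valued maps $u,v$. We write $A\asymp A'$ if $A/A'$ lies between two positive constants.

### 2.1 Families

Throughout, $g:\mathbb R\to[0,\infty)$ is continuous and not identically zero. The *positively homogeneous* family of order $k\ge2$ and asymmetry $c>0$ has
$$g_{k,c}(a)=\begin{cases}|a|^k,&a>0,\\ c|a|^k,&a\le0.\end{cases}$$
Even-order monomial families have $c=1$ and $k\in\{2,4,\dots\}$.

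### 2.2 Windows

One often knows that the predictor $\theta^\top\psi$ stays in some range. We fix a nonempty open interval $\mathbb I\subseteq\mathbb R$, called the *window*. A pair $(\theta,\mu)$ is *admissible* if $\mu$ is a nonzero finite measure with compact support, on which $\theta^\top\psi\in\mathbb I$. The choice $\mathbb I=\mathbb R$ places no restriction on $\theta$.

## 3 Three or more parameters

**Definition 1 (Summary).** A *summary* of length $M\ge1$ and distortion $D\ge1$ consists of a locally bounded Borel map $f_2:\mathbb Y\to\mathbb R^M$ and an arbitrary *decoder* $\hat z:\mathbb R^n\times\mathbb R^M\to\mathbb R$ such that
$$z_\mu(\theta)\le\hat z\Big(\theta,\int f_2\,d\mu\Big)\le D\,z_\mu(\theta)\tag{2}$$
for all admissible $(\theta,\mu)$. It is a *factorisation* if $\hat z(\theta,v)=\langle f_1(\theta),v\rangle$ for some $f_1$.

As in (1), one decoder must serve all base measures. Closed forms for a particular $\mu$, such as a Gaussian, are a different matter.

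### 3.1 Linear decoders

Nonlinear post-processing gains nothing. This is a version of Smolyak's lemma from optimal recovery (see Bakhvalov, 1971).

**Lemma 2.** *Fix $\theta$ and measures $\mu_1,\dots,\mu_L$, and put $v_i=\int f_2\,d\mu_i$. If (2) holds for every combination of the $\mu_i$ with positive coefficients, then there is a vector $f_1(\theta)$ with*
$$z_{\mu_i}(\theta)\le\langle f_1(\theta),v_i\rangle\le D\,z_{\mu_i}(\theta)\quad\text{for all }i.$$
*If (2) is only assumed for convex combinations, the same holds with $v_i$ replaced by $(v_i,1)$.*

Applied to point masses, the lemma turns a summary into a low-rank approximation of $g(\theta^\top\psi)$.

### 3.2 Rigidity of low-rank approximations

**Theorem 3.** *Let $n\ge3$ and $M\ge1$, and let $g_-\le g_+$ be continuous real functions on $\mathbb I$. Suppose that for every $\epsilon>0$ and every finite set $\mathbb S$ of pairs $(\theta,\psi)\in\mathbb R^n\times\mathbb Y$ with $\theta^\top\psi\in\mathbb I$, some $F$ of rank at most $M$ satisfies*
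$$g_-(\theta^\top\psi)-\epsilon\le F(\theta,\psi)\le g_+(\theta^\top\psi)+\epsilon\quad\text{on }\mathbb S.$$
*Then there is a polynomial $P$ with $g_-\le P\le g_+$ on $\mathbb I$ whose degree $k$ satisfies $\binom{n-1+k}{k}\le M$.*

We give the zero polynomial degree $0$. The theorem assumes no regularity of $F$, and the gap between $g_-$ and $g_+$ may be arbitrarily large.

The proof uses affine changes of the features, compensated by changes of the parameter. These preserve both $\theta^\top\psi$ and rank. Averaging $F$ over them would give a function of $\theta^\top\psi$ alone, but averaging destroys low rank. Weak limits preserve it. We show that when $n\ge3$, a function of $\theta^\top\psi$ alone can be reached as a weak limit of transformed copies of $F$.

### 3.3 The least number of integrals

Let $k_D(g,\mathbb I)$ be the least degree of a polynomial $P$ with $g\le P\le Dg$ on $\mathbb I$, or $\infty$ if there is none.

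**Theorem 4.** *Let $n\ge3$ and $k=k_D(g,\mathbb I)$. If $k=\infty$, there is no summary of distortion $D$. Otherwise the least length of such a summary is exactly*
$$\binom{n-1+k}{k},$$
*and it is attained by a factorisation that stores the moments of $\mu$ of degree at most $k$.*

The search over all feature maps and decoders thus reduces to polynomial approximation in one variable.

**Corollary 5.** *Let $n\ge3$, and in (i)–(iii) let $\mathbb I=\mathbb R$.*

1. *Exponential families have no summary of any finite length and distortion.*
2. *The family $g_{k,c}$ has a summary of distortion $D$ if and only if $k$ is an even integer and $D\ge\max(c,1/c)$. The least length is then $\binom{n-1+k}{k}$, independently of $D$.*
3. *If $g$ is unbounded or has infimum zero, every summary has length at least $n(n+1)/2$. Squared families attain this with $D=1$.*
4. *For exponential families with $\mathbb I=(-B,B)$, fixed $D>1$ and large $B$, the least length is $\binom{n-1+k}{k}$ with $(B-\log D)/\log6\le k\le\lceil8B\rceil$.*

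By the last item, exponential families have summaries of length polynomial in $n$ only when the range of the predictor stays bounded as $n$ grows.

**Remark 6.** The lower bound survives three changes to Definition 1. It still holds if only measures with a Lebesgue density on $\mathbb Y$ are admitted, so that $K_\mu\succ0$. For factorisations, it still holds if $f_2$ may depend on $\mu$. If only probability measures are admitted, the total mass is known and the bound drops by one.

### 3.4 Other considerations and related work

**Polynomial approximation.** The upper bound in Theorem 4 is the standard polynomial method. It underlies approximate sufficient statistics for generalised linear models (Huggins et al., 2017), kernel approximation (Altschuler and Parrilo, 2021) and fast attention (Alman and Song, 2023). Theorem 3 with $g_\pm=g\pm\varepsilon$ shows that the method is also exactly optimal for additive error, when only the range of the predictor is constrained.

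**Functions that preserve low rank.** Alman et al. (2020) show that, under mild regularity, only polynomials preserve low rank when applied entrywise. They analyse the spectrum of the transformed matrix itself. Lemma 10 below is a statement of that exact kind, and we claim no novelty for it. The new step is the passage from approximate to exact low rank without loss.

**Subspace sketches.** Estimating $\int|\theta^\top\psi|^kd\mu$ for all $\theta$ is the subspace sketch problem. Li et al. (2019) separate even from non-even $k$ as $D\to1$, and Li (2026) strengthens the lower bounds. At constant distortion, every fixed order has sketches of polynomial size, for example by Lewis-weight sampling (Cohen and Peng, 2015). Those sketches choose their points after inspecting $\mu$, so they are not of the form (1) or (2).

**Methods.** The proof of Theorem 3 is guided by the Mautner phenomenon (Mautner, 1957), and implements it with a Littlewood–Paley inequality. The contrast between $n=2$ and $n=3$ parallels that between $SL_2$ and $SL_3$ in Lafforgue (2008).

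## 4 Two parameters

With one feature and a bias, both the finite and the infinite lower bounds of Theorem 4 fail.

**Theorem 7.** *Let $n=2$ and $\mathbb I=\mathbb R$. For every real $k\ge2$ and $c>0$, the family $g_{k,c}$ has a factorisation of length $3$ and distortion $2^{7k}\max(c,1/c)$. It has no summary of length $2$ at any distortion.*

We build a Bregman divergence which, after a change of coordinate, is comparable to $|x-y|^k$. A Bregman divergence on the line has rank at most $3$. For $k>2$, the change of coordinate is the distribution function of a singular doubling measure of the type studied by Kahane (1969).

The existence of some finite length also follows from the snowflake embeddings of Assouad (1983), by taking powers of squared distances. Theorem 7 shows that the length of the squared family kernel suffices for every order.

## 5 Bounded, well-conditioned features

The hard instances behind Theorem 4 may have very large or badly scaled features. To exclude these, let $\mathcal M(n,\delta)$ be the set of probability measures on $\{\psi\in\mathbb Y\mid\|\psi\|^2\le2\}$ with $K_\mu\succeq\delta^2I$. By a trace bound, this set is empty unless $\delta\le(n-1)^{-1/2}$.

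**Theorem 8.** *Fix $k>2$ that is not an even integer, $c>0$ and $D>1$. Let $M$ be the least length for which (2) can hold with $g=g_{k,c}$, for all $\theta$ and all $\mu\in\mathcal M(n,\delta)$. For $n\ge n_0$ and $0<\delta\le(2n)^{-1/2}$,*
$$\log M\asymp n\log\Big(1+\frac1{n\delta}\Big).$$
*Here $n_0$ and the implied constants depend only on $k,c,D$. The upper bound is attained by a factorisation.*

At $\delta=(2n)^{-1/2}$, which is within a constant of the best possible conditioning, this gives $M=\exp(\Theta(\sqrt n))$. So $|a|^3$ needs superpolynomially many integrals at any constant distortion, while $a^2$ and $a^4$ need $O(n^2)$ and $O(n^4)$ with no error.

The lower bound uses the smoothness of spherical averages, which also appears in Lafforgue (2008) and Ziegel (2014). The upper bound compresses polynomial features by a random projection, as in Budzinskiy (2024).

## 6 Conclusion

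With at least three parameters, every summary of a normalising constant can be replaced by a polynomial factorisation that is no longer and no less accurate (Theorem 4). The factorisations of Tsuchida et al. (2025) therefore cannot be shortened, and they do not extend to exponential families or to non-even orders at any constant distortion (Corollary 5). Two parameters are an exception (Theorem 7). Good conditioning makes the length finite for non-even orders, but leaves it superpolynomial (Theorem 8). In that setting we have determined $\log M$ only up to constants, and the sharp exponent remains open.

## Appendix A. Proofs for §3

### A.1 Proof of Lemma 2

Write $z_i=z_{\mu_i}(\theta)$. If the inequalities have no solution, Farkas' lemma gives $\alpha_i,\beta_i\ge0$ with
$$\sum_i\alpha_iv_i=\sum_i\beta_iv_i,\qquad\sum_i\alpha_iz_i>D\sum_i\beta_iz_i.$$
Adding the same small positive number to every $\alpha_i$ and $\beta_i$ preserves both relations. The measures $\sum_i\alpha_i\mu_i$ and $\sum_i\beta_i\mu_i$ then receive the same estimate $\hat z$. So (2) gives $\sum_i\alpha_iz_i\le\hat z\le D\sum_i\beta_iz_i$, a contradiction.

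With $(v_i,1)$ in place of $v_i$, we also have $\sum_i\alpha_i=\sum_i\beta_i$, and may normalise both sums to $1$. ∎

### A.2 Proof of Theorem 3

We use only pairs of the form
$$\psi=(s,t,1),\qquad\theta=(-m,1,-b),\qquad s,m\in\mathbb R^{n-2},\quad t,b\in\mathbb R.$$
Their predictor is $a=t-m^\top s-b$. Let $\mathbb O\subseteq\mathbb R^{n-1}\times\mathbb R^{n-1}$ be the open set of $((s,t),(m,b))$ with $a\in\mathbb I$.

A *box* is a product $\mathbb U\times\mathbb V$ of bounded open sets whose closure lies in $\mathbb O$. A locally bounded measurable $F$ on $\mathbb O$ has *local rank at most $M$* if, for every box and all $u_i\in L^2(\mathbb U)$, $v_j\in L^2(\mathbb V)$,
$$\det\Big[\int_{\mathbb U\times\mathbb V}F\cdot(u_i\otimes v_j)\Big]_{i,j=1}^{M+1}=0.\tag{3}$$
Let $\Omega$ be the set of such $F$ with $g_-(a)\le F\le g_+(a)$ almost everywhere.

*Weak convergence* will mean weak convergence in $L^2$ of every compact subset of $\mathbb O$. It preserves (3) and the two inequalities. By a diagonal argument, any sequence that is uniformly bounded on each compact set has a weakly convergent subsequence. Hence $\Omega$ is sequentially compact.

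**Step 1: $\Omega$ is nonempty.** Let $\mathbb K_j$ be increasing compact subsets of $\mathbb O$ whose interiors cover $\mathbb O$. Apply the hypothesis with $\epsilon=1/j$ to the points of $\mathbb K_j$ on the grid of mesh $1/j$. Compose the resulting function with rounding of each argument to that grid. This gives a step function $F_j$ of rank at most $M$.

On any fixed compact subset of $\mathbb O$, the rounded points lie in $\mathbb K_j$ for large $j$. Continuity of $g_\pm$ then gives $g_-(a)-o(1)\le F_j\le g_+(a)+o(1)$ uniformly on that subset. Any subsequential weak limit belongs to $\Omega$.

**Step 2: Symmetries.** Let $\mathbb H$ be the Heisenberg group of triples $h=(s,m,t)$, with
$$(s_0,m_0,t_0)(s,m,t)=(s_0+s,\ m_0+m,\ t_0+t+m_0^\top s).$$
Left and right translations preserve Lebesgue measure. So does $\Delta_\lambda(s,m,t)=(\lambda s,m/\lambda,t)$ for $\lambda>0$.

Use $(h,a)\in\mathbb H\times\mathbb I$ as coordinates on $\mathbb O$. In the original coordinates, the map $(h,a)\mapsto(h_0\Delta_\lambda h,a)$ is
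$$\begin{aligned}(s,t)&\mapsto(s_0+\lambda s,\ t_0+t+\lambda m_0^\top s),\\(m,b)&\mapsto(m_0+m/\lambda,\ b+t_0-m_0^\top s_0-m^\top s_0/\lambda).\end{aligned}$$
It acts on the two arguments separately by invertible affine maps, and it preserves $a$. Therefore
$$F\in\Omega\quad\Longrightarrow\quad\big[(h,a)\mapsto F(h_0\Delta_\lambda h,a)\big]\in\Omega.\tag{4}$$

**Step 3: A square function estimate.** For $1\le i\le n-2$, put $X_i=\partial_{s_i}+m_i\partial_t$ and $Y_i=\partial_{m_i}$. For $\phi\in C_c^\infty(\mathbb H)$, define
$$T_\lambda^\phi u(h_0)=\int u(h_0\Delta_\lambda h)\,\phi(h)\,dh.$$

**Lemma 9.** *If $Z$ is one of the $X_i$ or $Y_i$, and $u\in L^2(\mathbb H)$, then*
$$\sum_{j\in\mathbb Z}\big\|T_{2^j}^{Z\phi}u\big\|_2^2\le3\,\|\phi-Z^2\phi\|_1^2\,\|u\|_2^2.$$

*Proof.* Right translations are unitary on $L^2(\mathbb H)$, so $\|T_\lambda^\phi\|\le\|\phi\|_1$. The field $Z$ generates a one-parameter group of right translations. By Stone's theorem it is skew-adjoint on its natural domain.

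Put $\tau=\lambda$ if $Z=X_i$, and $\tau=1/\lambda$ if $Z=Y_i$. The chain rule gives $Z[v(h_0\Delta_\lambda\,\cdot)]=\tau\,(Zv)(h_0\Delta_\lambda\,\cdot)$. Integration by parts then gives, for $v$ in the domain of $Z$,
$$T_\lambda^{Z\phi}v=-\tau\,T_\lambda^\phi Zv.$$
Take $v=(1-\tau^2Z^2)^{-1}u$. Using this identity for $(\phi,v)$ and for $(Z\phi,Zv)$,
$$T_\lambda^{Z\phi}u=T_\lambda^{Z\phi}v-\tau^2T_\lambda^{Z\phi}Z^2v=-T_\lambda^{\phi-Z^2\phi}\big(\tau Z(1-\tau^2Z^2)^{-1}u\big).$$
The lemma follows from the spectral theorem, because for real $\xi\neq0$,
$$\sum_{j\in\mathbb Z}\frac{4^j\xi^2}{(1+4^j\xi^2)^2}\le\sum_{j\in\mathbb Z}\min(4^j\xi^2,4^{-j}\xi^{-2})\le\frac83,$$
and the left side vanishes at $\xi=0$. ∎

**Step 4: $\Omega$ contains a function of $a$ alone.** Fix $F\in\Omega$. Enumerate all triples $(Z_l,\phi_l,\chi_l)$ in which

- $Z_l$ is one of the $X_i,Y_i$;
- $\phi_l$ belongs to a fixed countable dense subset of $C_c^\infty(\mathbb H)$;
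- $\chi_l$ is the indicator of a compact subinterval of $\mathbb I$ with rational endpoints.

Each function $u_l(h)=\int F(h,a)\chi_l(a)\,da$ is essentially bounded on all of $\mathbb H$, since the bounds on $F$ do not depend on $h$.

Fix integers $L,J\ge1$, and let $\mathbb B_R=\{\|s\|_\infty\le R,\ \|m\|_\infty\le R,\ |t|\le R^2\}$. For large $R$, we have $h_0\Delta_{2^j}h\in\mathbb B_{2R}$ whenever $h_0\in\mathbb B_R$, $1\le j\le J$ and $h\in\bigcup_{l\le L}\operatorname{supp}\phi_l$. The ratio $|\mathbb B_{2R}|/|\mathbb B_R|$ depends only on $n$. Lemma 9, applied to $u_l1_{\mathbb B_{2R}}$, therefore gives
$$\frac1J\sum_{j=1}^J\frac1{|\mathbb B_R|}\int_{\mathbb B_R}\sum_{l\le L}\big|T_{2^j}^{Z_l\phi_l}u_l(h_0)\big|^2dh_0\le\frac{C_L}J,$$
where $C_L$ does not depend on $J$ or $R$.

Take $J\ge L^2C_L$, and choose $(h_0,j)$ at which the inner sum is at most its average. By (4), the function $F_L(h,a)=F(h_0\Delta_{2^j}h,a)$ belongs to $\Omega$. It satisfies
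$$\Big|\iint F_L(h,a)\,(Z_l\phi_l)(h)\,\chi_l(a)\,dh\,da\Big|\le\frac1L\qquad(l\le L).$$

Let $F_\infty\in\Omega$ be a subsequential weak limit as $L\to\infty$. For each $\chi_l$, the distribution $h\mapsto\int F_\infty(h,a)\chi_l(a)\,da$ is annihilated by every $X_i$ and $Y_i$. Since $n\ge3$, the fields $X_1,Y_1$ exist, and it is also annihilated by $Y_1X_1-X_1Y_1=\partial_t$. All of its partial derivatives therefore vanish, so it is constant.

Integrals over rational intervals determine a locally integrable function. Hence $F_\infty(h,a)=f(a)$ almost everywhere, for some $f$ with $g_-\le f\le g_+$.

**Step 5: Counting the rank.** The following lemma completes the proof, since the inequalities $g_-\le P\le g_+$ extend from almost all points to all points by continuity.

**Lemma 10.** *If $f$ is locally bounded on $\mathbb I$ and $f(t-m^\top s-b)$ has local rank at most $M$, then $f$ agrees almost everywhere with a polynomial $P$ whose degree $k$ satisfies $\binom{n-1+k}{k}\le M$.*

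*Proof.* Suppose first that $f$ is smooth. At the point $s=m=0$, $b=0$, $t=a_0\in\mathbb I$, we have
$$\partial_s^\alpha\partial_t^i\,\partial_m^\beta\partial_b^j\,f(t-m^\top s-b)=1_{\{\alpha=\beta\}}\,(-1)^{|\alpha|+j}\,\alpha!\,f^{(|\alpha|+i+j)}(a_0).\tag{5}$$
Let the test functions in (3) approximate derivatives of point masses. This shows that the matrix (5), with rows $(\alpha,i)$ and columns $(\beta,j)$, has rank at most $M$.

Suppose $f^{(M)}$ has no zero on some interval. By Rolle's theorem, each lower derivative has finitely many zeros there. Choose $a_0$ at which $f,\dots,f^{(M)}$ are all nonzero. The entries with $i=j=0$ and $\alpha,\beta\in\{0,e_1,\dots,Me_1\}$ form an invertible diagonal matrix of size $M+1$, a contradiction. Hence $f^{(M)}=0$.

For general $f$, convolve with a mollifier supported in $[-\epsilon,\epsilon]$. In (3), this convolution can be moved onto the $t$ variable of the $u_i$. So the mollified function has local rank at most $M$ for the window shortened by $\epsilon$ at each finite end. Letting $\epsilon\to0$ gives $f^{(M)}=0$ as a distribution. Thus $f$ agrees almost everywhere with a polynomial $P$.

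If $P=0$ we are done. Otherwise let $k=\deg P$, and restrict (5) to $|\alpha|+i\le k$ and $|\beta|+j\le k$. This matrix is block diagonal in $\alpha$. Each block is anti-triangular, with nonzero anti-diagonal entries $\pm\alpha!P^{(k)}$. It is therefore invertible, and its size is $\binom{n-1+k}{k}$. ∎

### A.3 Other proofs

**Proof of Theorem 4.** Suppose $g\le P\le Dg$ on $\mathbb I$, with $\deg P=k$. Expand $P(\theta^\top\psi)$ in the $\binom{n-1+k}{k}$ monomials of degree at most $k$ in $\psi_1,\dots,\psi_{n-1}$. Integrating gives the required factorisation.

Conversely, take a summary of length $M$ and a finite set $\mathbb S$ as in Theorem 3. For each $\theta$ occurring in $\mathbb S$, apply Lemma 2 to the point masses at $\{\psi\mid(\theta,\psi)\in\mathbb S\}$. Set $f_1=0$ at all other parameters. Then $\langle f_1(\theta),f_2(\psi)\rangle$ lies between $g(\theta^\top\psi)$ and $Dg(\theta^\top\psi)$ on $\mathbb S$. Theorem 3 with $g_-=g$ and $g_+=Dg$ gives the lower bound. ∎

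**Proof of Remark 6.** For the first variant, replace each point mass by the uniform probability measure $\mu_\psi$ on a small ball in $\mathbb Y$ around $\psi$. As the radius shrinks, $z_{\mu_\psi}(\theta)\to g(\theta^\top\psi)$ on $\mathbb S$, and the $\epsilon$ in Theorem 3 absorbs the difference.

For the second, let $v(\mu)$ be the stored vector. The function $\langle f_1(\theta),v(\mu_\psi)\rangle$ has rank at most $M$ however $v$ depends on $\mu$.

For the third, use the last sentence of Lemma 2. ∎

**Proof of Corollary 5.**

1. No polynomial dominates $e^a$ on $\mathbb R$.
2. A polynomial between $g_{k,c}$ and $Dg_{k,c}$ is nonnegative and has degree $k$, so $k$ is even. Its leading coefficient lies in $[1,D]\cap[c,Dc]$. This set is nonempty exactly when $D\ge\max(c,1/c)$, and then $\max(1,c)a^k$ works.
3. No constant lies between $g$ and $Dg$, and a nonconstant nonnegative polynomial has degree at least $2$.
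4. If $P$ has degree $k$ and $e^a\le P(a)\le De^a$ on $(-B,B)$, then $|P|\le D$ on $[-B,0]$. Chebyshev's extremal inequality gives $e^B\le P(B)\le D\,T_k(3)\le D\,6^k$, where $T_k$ is the Chebyshev polynomial. Conversely, the Taylor polynomial of degree $k=\lceil8B\rceil$ has relative error at most $e^{2B}B^{k+1}/(k+1)!\le e^{-5B}$. For large $B$, a constant multiple of it lies between $e^a$ and $De^a$. ∎

## Appendix B. Proofs for §4

**Proof of Theorem 7.** Since $k\ge2$, there are $u,v>0$ with $u+v=1/2$ and $uv=4^{-k}$. Call an interval $[i4^j,(i+1)4^j]$, with $i,j\in\mathbb Z$, a *cell*.

Define a measure $\alpha$ on $\mathbb R$ as follows. Give each of $[0,4^j]$ and $[-4^j,0]$ mass $u^{-j}$. Divide the mass of every cell among its four children in the proportions $(u,v,v,u)$. These rules are consistent and produce no atoms. Define $\beta$ in the same way, with $u$ and $v$ exchanged. The two measures have three properties.

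- Every cell $\mathbb J$ satisfies $\alpha(\mathbb J)\beta(\mathbb J)=|\mathbb J|^k$. This holds for cells with an endpoint at $0$, and passing to a child multiplies both sides by $4^{-k}$.
- On any cell, both measures are symmetric about its midpoint.
- Adjacent cells of equal length have $\alpha$-mass ratio $1$, $u/v$ or $v/u$. Indeed, either they are mirror images about $0$, or they descend from adjacent siblings by repeatedly taking an outer child.

Write $\alpha(x)=\int_0^xd\alpha$, $\beta(x)=\int_0^xd\beta$ and $\gamma(x)=\int_0^x\beta(r)\,\alpha(dr)$, using oriented integrals. Put
$$F(x,y)=\gamma(x)-\gamma(y)-\beta(y)\big(\alpha(x)-\alpha(y)\big)=\int_y^x\big(\beta(r)-\beta(y)\big)\,\alpha(dr).$$
For $x\ne y$, let $\mathbb J$ be the interval between $x$ and $y$. Then $F(x,y)$ is the $\alpha\otimes\beta$ mass of one of the two triangles into which the diagonal cuts $\mathbb J\times\mathbb J$.

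The interval $\mathbb J$ contains a cell $\mathbb J'$ of length at least $|\mathbb J|/8$. By symmetry, each triangle of $\mathbb J'\times\mathbb J'$ has mass $|\mathbb J'|^k/2$. Hence
$$F(x,y)\ge2^{-3k-1}|x-y|^k.$$
Also, $\mathbb J$ is covered by two adjacent cells of a common length $\ell\le4|\mathbb J|$. The first and third properties give
$$F(x,y)\le\alpha(\mathbb J)\beta(\mathbb J)\le\ell^k\Big(2+\frac uv+\frac vu\Big)=4^{k-1}\ell^k\le2^{4k-2}|x-y|^k.$$

Take $f_2(x,1)=(1,\alpha(x),\gamma(x))$. If $\theta_1\ne0$, the function
$$x\mapsto\max(1,c)\,2^{3k+1}|\theta_1|^k\,F(x,-\theta_2/\theta_1)$$
is a linear combination of these three features. It lies between $g_{k,c}(\theta_1x+\theta_2)$ and $2^{7k}\max(c,1/c)$ times that value. If $\theta_1=0$, use the constant feature. Integrating against $\mu$ gives the factorisation.

For the lower bound, apply Lemma 2 to the point masses at $(i,1)$ and the parameters $(1,-j)$, for $i,j\in\{1,2,3\}$. We obtain a $3\times3$ matrix of rank at most $M$, with zero diagonal and positive entries elsewhere. Its determinant is positive, so $M\ge3$. ∎

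## Appendix C. Proofs for §5

Constants in this appendix depend only on $k,c,D$. Put $\rho=1/(n\delta)$.

### C.1 Lower bound in Theorem 8

**Step 1: A low-rank function on the sphere.** Let $\mu_0$ be uniform on $\{(x,1)\mid\|x\|^2=2(n-1)\delta^2\}$, so that $K_{\mu_0}\succeq2\delta^2I$. For $x$ in the unit sphere $\mathbb S^{n-2}\subset\mathbb R^{n-1}$, let $\mu_x$ be the equal mixture of $\mu_0$ and the point mass at $(x,1)$. All convex combinations of these measures belong to $\mathcal M(n,\delta)$.

A coordinate of a uniform point on $\mathbb S^{n-2}$ has $k$th absolute moment $\asymp n^{-k/2}$. Hence, for $w\in\mathbb S^{n-2}$,
$$z_{\mu_x}((w,0))\asymp(|w^\top x|+\delta)^k.$$
Apply Lemma 2 on a finite $\delta/4$-net of the sphere, and round both $w$ and $x$ to that net. Rounding changes $w^\top x$ by at most $\delta/2$. We obtain a Borel step function $F$ of rank at most $M+1$ with
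$$F(w,x)\asymp(|w^\top x|+\delta)^k.$$

**Step 2: Its spherical average is smooth.** For $|a|<1$, let $f(a)$ be the mean of $F(w,x)$ when $w$ is uniform and $x$ is uniform subject to $w^\top x=a$. Then $f(a)\asymp(|a|+\delta)^k$.

We use the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2). Together they state that averaging over $\{x\mid w^\top x=a\}$ multiplies spherical harmonics of degree $j$ by
$$G_j(a)=\mathbb E\,\zeta(a)^j,\qquad\zeta(a)=a+\mathrm iW\sqrt{1-a^2},$$
where $W$ is a coordinate of a uniform point on $\mathbb S^{n-3}$.

Let $F=\sum_i\sigma_iu_i\otimes v_i$ be the singular value decomposition with respect to the uniform probability measure. Let $\Pi_j$ project onto harmonics of degree $j$. Then $f=\sum_j\gamma_jG_j$, where $\gamma_j=\sum_i\sigma_i\langle\Pi_ju_i,\Pi_jv_i\rangle$. By Cauchy–Schwarz,
$$\sum_j|\gamma_j|\le\sum_i\sigma_i\le\sqrt{M+1}\,\|F\|_2\le C\sqrt M.$$

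Put $\omega=1-W^2$. For real $|a|\le1/2$, we have $1-|\zeta(a)|^2=(1-a^2)\omega$, so $|\zeta(a)|\le1-3\omega/8$. For complex $|a|\le5/8$, we have $|\zeta'(a)|\le2$. If $|\operatorname{Im}y|\le\omega/8$, then $\frac12\sin y$ is within $\omega/8$ of $[-\frac12,\frac12]$, and therefore $|\zeta(\frac12\sin y)|\le1$.

Shifting the contour shows that the $r$th Fourier coefficient of $\zeta(\frac12\sin y)^j$, for $r\ne0$, has modulus at most
$$e^{-|r|\omega/8}\le\Big(\frac{8l}{|r|\omega}\Big)^l\quad\text{for every integer }l\ge1.$$
The variable $\omega$ has law $\mathrm{Beta}(\frac{n-3}2,\frac12)$. So for $2\le l\le n/4$,
$$\mathbb E\,\omega^{-l}=\prod_{i=1}^l\frac{n-2-2i}{n-3-2i}\le2^l.$$
Consequently, for these $l$, the $r$th Fourier coefficient of the continuous periodic function $f(\frac12\sin y)$ has modulus at most
$$C\sqrt M\,(16l/|r|)^l.\tag{6}$$

**Step 3: A non-even power cannot be this smooth.** Put $\varphi(y)=\delta^{-k}f(\frac12\sin\delta y)$. There are constants $0<c_1\le c_2$ such that
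$$0\le\varphi(y)\le c_2(1+|y|)^k\ \text{ on }\mathbb R,\qquad\varphi(y)\ge c_1(1+|y|)^k\ \text{ for }|y|\le1/\delta.$$

Let $k'=\lfloor k\rfloor+1$. There is a constant $L\ge1$ such that no polynomial of degree less than $k'$ lies between $\frac12c_1(1+|y|)^k$ and $2c_2(1+|y|)^k$ on $[-L,L]$. Otherwise, compactness would give such a polynomial on all of $\mathbb R$, and $k$ would be an even integer.

Fix a real even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $\kappa_\eta(y)=\eta\kappa(\eta y)$. For $0<\eta\le1/L$ and $|y|\le L$,
$$\big|(\varphi*\kappa_\eta)^{(k')}(y)\big|\le c_2\,\eta^{k'-k}\int(2+|t|)^k|\kappa^{(k')}(t)|\,dt.$$
Since $k'>k$, we can fix a constant $\eta$ so small that, on $[-L,L]$, the function $\varphi*\kappa_\eta$ is within $c_1/4$ of its Taylor polynomial of degree $k'-1$ at $0$.

Take $n_0$ large enough that $\delta\le\eta$. The choice of $L$ now forces $\|\varphi-\varphi*\kappa_\eta\|_\infty>c_1/4$. The convolution leaves Fourier modes with $|r|\le\eta/\delta$ unchanged, so (6) gives
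$$\frac{c_1}4\le C\delta^{-k}\sqrt M\sum_{|r|>\eta/\delta}\Big(\frac{16l}{|r|}\Big)^l\le C'\delta^{-k-1}\sqrt M\Big(\frac{16l\delta}\eta\Big)^l.$$
With $\eta_0=\eta/16$, this says that for all integers $2\le l\le n/4$,
$$\tfrac12\log M\ge l\log\frac{\eta_0}{l\delta}-(k+1)\log\frac1\delta-C.\tag{7}$$

**Step 4: Choice of $l$.** If $\rho\ge\eta_0^{-2}$, take $l=\lfloor n/4\rfloor$. The first term of (7) is then at least $\frac n{10}\log\rho$. For large $n$ it dominates the other terms, since $\log(1/\delta)=\log n+\log\rho$.

If $\rho<\eta_0^{-2}$, take $l=\lfloor\eta_0^2/(4\delta)\rfloor\le n/4$. Since $1/\delta\ge\sqrt{2n}$, for large $n$ we have $l\ge2$, and the first term is at least $\eta_0^2/(8\delta)$. It again dominates the others, and $1/\delta=n\rho\ge n\log(1+\rho)$.

In both cases, $\log M$ is at least a constant times $n\log(1+\rho)$. ∎

### C.2 Upper bound in Theorem 8

By homogeneity, take $\|\theta\|=1$, and put $y=\psi/\sqrt2$. Jensen's inequality gives
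$$\int g(\theta^\top y)\,d\mu\ge\min(1,c)\,(\delta^2/2)^{k/2}.$$
It therefore suffices to approximate $g(\theta^\top y)$ on the product of two unit balls to within $2\epsilon$, where $\epsilon$ is a small constant times $\delta^k$. Multiplying the approximation by a constant then gives (2).

The derivative of $g$ of order $\lceil k\rceil-1$ is Hölder continuous with exponent $k-\lceil k\rceil+1$. By Jackson's theorem, $g$ has polynomial approximations of degree $r$ with error $O(r^{-k})$ on $[-1,1]$. So some $P(a)=\sum_{j\le r}p_ja^j$ with $r\asymp1/\delta$ has error at most $\epsilon$. Storing moments gives
$$M\le\binom{n+r}{n}\le\big(e(1+r/n)\big)^n,$$
which proves the bound when $\rho\ge1$.

Now let $\rho<1$, so that $\log(1/\epsilon)=O(\log n)$. Since $P$ is bounded on $[-1,1]$, Bernstein's growth inequality and Cauchy's estimate give $|p_j|\le C3^r$. Write $P(\theta^\top y)=\langle U(\theta),V(y)\rangle$, where
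$$U(\theta)=\bigoplus_{j\le r}p_j\theta^{\otimes j},\qquad V(y)=\bigoplus_{j\le r}y^{\otimes j}.$$
These maps have at most $n^{r+1}$ coordinates. On the unit ball, their norms and Lipschitz constants are at most $e^{Cr}$.

Any matrix $S$ acting on this space, with $M$ rows and entries $\pm M^{-1/2}$, has $\|S\|^2\le n^{r+1}$. So the error $\langle SU(\theta),SV(y)\rangle-P(\theta^\top y)$ is $n^{C'r}$-Lipschitz in each argument. To bound it by $\epsilon$ everywhere, it suffices to bound it by $\epsilon/2$ on a net of mesh $\epsilon n^{-C'r}/4$. Such a net can be chosen with log cardinality $O(nr\log n)$.

By Achlioptas (2003), for any $L\ge2$ vectors of norm at most $R$ and any $\epsilon\le R^2$, some such $S$ with $M=O(R^4\epsilon^{-2}\log L)$ preserves all their inner products to within $\epsilon/2$. Apply this to the images of the net under $U$ and $V$. We obtain a factorisation with
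$$\log M=O(r+\log n)=O(1/\delta)=O\big(n\log(1+\rho)\big).\qquad∎$$
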